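\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pos}[1]{[#1]_+}

\title{Constant Regret for IR-PRM+:\\ A Short Proof by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
IR-PRM+ is a predictive form of regret matching in which the norm of the regret vector never decreases. Sullins and Kash proved that, with the previous utility as its prediction, it has constant regret in two-player zero-sum games, an $O(T^{-1})$ average duality gap, and an $O(T^{-1/2})$ best-iterate gap. Their proof splits each strategy movement into two displacements, estimates them separately, and solves coupled recurrences for the players' regret-vector norms.

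We give a short, self-contained proof that needs neither the splitting nor the recurrences. One application of Cauchy--Schwarz, to the regret vector and the \emph{sum} of two consecutive strategies, bounds the whole movement. A familiar comparison of the squared path length with its own square root then gives constant regret. The same lemmas yield all the convergence theorems of Sullins and Kash under their hypotheses: simultaneous and alternating updates in matrix and extensive-form games, and simultaneous updates under a weighted Minty condition. Any nonnegative initial regret vector is allowed, including zero.
\end{abstract}

\section{Introduction}
Regret matching~\cite{hart2000} and counterfactual regret minimization (CFR)~\cite{zinkevich2007} are the usual tools for solving large zero-sum games. They are normally run with clipping, alternation, and prediction~\cite{tammelin2015,farina2021}. Predictive regret matching can nevertheless be unstable in self-play~\cite{farina2023}. Zhang et al.~\cite{zhang2026} addressed this by shifting the predicted regret vector so that its Euclidean norm is preserved. For the resulting learner, IR-PRM+, they proved constant regret when the predictions come from an extra-gradient evaluation.

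Sullins and Kash~\cite{sullins2026} showed that the extra evaluation can be dropped. Their main theorem says that two IR-PRM+ learners who predict the last observed utility have bounded regret in every zero-sum matrix game. They also proved convergence of the current profile to the Nash set, and extended both results to alternating updates and to CFR.

The difficulty is that one player's prediction error is driven by the other's movement $x_t-x_{t-1}$. The two proofs we know for simultaneous updates~\cite{sullins2026,li2026single} cut this movement at the intermediate strategy $\tilde r_t/\norm{\tilde r_t}_1$, where $\tilde r_t$ is the stored regret vector. One piece is bounded by the regret inequality of Zhang et al. The other needs a second estimate, in terms of the growth of $\rho_t=\norm{\tilde r_t}_2$. Sullins and Kash then derive coupled recurrences and distinguish whether the norms ever cross a threshold. They do this in four settings and revisit the proofs for zero initialization. For matrix games, Li and Huang~\cite{li2026single} replace the threshold by a scalar inequality with square-root and logarithmic terms.

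Our observation is that the movement does not have to be cut. The update rule directly evaluates $\ip{\tilde r_t}{x_t}$ and bounds $\ip{\tilde r_t}{x_{t-1}}$ from below. Adding the two and applying Cauchy--Schwarz gives
\begin{equation}
\rho_t\bigl(\norm{x_t}_2+\norm{x_{t-1}}_2-\norm{x_t+x_{t-1}}_2\bigr)
\le \delta_t+\rho_t-\rho_{t-1}.
\label{eq:key}
\end{equation}
Here $\delta_t\ge0$ is an amount by which the stored vector overcounts the regret in round $t$. The left side controls $\norm{x_t-x_{t-1}}_2^2$, because the Euclidean norm is strongly convex on the simplex. On the right, $\delta_t$ is subtracted from the regret and the rest telescopes. We never introduce the intermediate strategy, and we need no Lipschitz estimate for $\ell_1$ normalization. Since nothing is divided by $\rho_t$, the inequality also holds when the regret vector is zero.

The main theorem (Theorem~\ref{thm:main}) follows from Lemmas~\ref{lem:basic}--\ref{lem:close}, each proved in a few lines from the definition of the algorithm. One more lemma gives current-profile convergence, and one more handles alternation. Together they recover Theorems~1--9 of~\cite{sullins2026} and their zero-initialized versions. No earlier result about regret matching is assumed.

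\section{Related Work}
Fast rates for optimistic learners come from inequalities that offset the variation of the utilities against the learner's own movement~\cite{rakhlin2013}, called RVU bounds by Syrgkanis et al.~\cite{syrgkanis2015}. When the sum of the regrets is nonnegative, such a bound controls the squared path length~\cite{anagnostides2022}. Hsieh et al.~\cite{hsieh2021} obtained constant regret for optimistic methods with adaptive step sizes. Our closing step, in which a quantity is bounded by a multiple of its own square root, belongs to this line of work and is not new. Li and Huang use it for IR-PRM+ with extra-gradient prediction~\cite{li2026why}, building on~\cite{zhang2026}, and with previous-utility prediction~\cite[Section~4]{li2026single}.

The elementary facts in Lemma~\ref{lem:basic}, the scalar $\delta_t$, and the distance identity in the proof of Lemma~\ref{lem:residual} come from Section~3 of Zhang et al.~\cite{zhang2026}. The reduction of CFR to the weighted Minty condition is also theirs. Sullins and Kash~\cite[Appendix~H]{sullins2026} combine their two displacement estimates into a regret bound of the same kind as Lemma~\ref{lem:move}, although their convergence proofs do not use it. Lemma~\ref{lem:step} is their one-step inequality with a shorter proof. Using such an inequality to handle alternation goes back to Burch et al.~\cite{burch2019}.

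Nguyen et al.~\cite{nguyen2026} analyze alternating matrix games through an alternating RVU property. They also prove convergence to a single equilibrium, using the slack in Cauchy--Schwarz between the regret vector and an equilibrium strategy. We do not reprove that result or the local linear rates of~\cite{li2026single}. Our contribution is inequality~\eqref{eq:key} and the single short proof that it allows for both schedules and both kinds of game.

\section{Preliminaries and IR-PRM+}
\label{sec:setup}
We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\1$ for the all-ones vector. Vector inequalities and the positive part $\pos\cdot$ are coordinatewise. Every point $x$ of the simplex $\Delta_k$ satisfies $k^{-1/2}\le\norm x\le1$.

In round $t\ge1$ a learner plays $x_t\in\Delta_k$ and then observes $u_t\in\R^k$. Put $u_0=0$. An IR-PRM+ learner with previous-utility prediction stores a vector $\tilde r_t\ge0$ of norm $\rho_t:=\norm{\tilde r_t}$, where $\tilde r_1\ge0$ is arbitrary.
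\begin{itemize}
\item If $\rho_t>0$, it predicts $m_t=u_{t-1}$ and finds the unique $\gamma_t\in\R$ for which $r_t=\tilde r_t+m_t-\gamma_t\1$ has $\norm{\pos{r_t}}=\rho_t$. It plays $x_t=\pos{r_t}/\norm{\pos{r_t}}_1$.
\item If $\rho_t=0$, it sets $m_t=r_t=0$ and $\gamma_t=0$, and plays a fixed default strategy $x^o$.
\end{itemize}
In both cases
\begin{equation}
r_t=\tilde r_t+m_t-\gamma_t\1,
\qquad
\pos{r_t}=\rho_t\frac{x_t}{\norm{x_t}},
\label{eq:play}
\end{equation}
and the update is
\begin{equation}
g_t=u_t-m_t-\ip{u_t-m_t}{x_t}\1,
\qquad
\tilde r_{t+1}=\pos{r_t+g_t}.
\label{eq:update}
\end{equation}
From now on, \emph{learner} means this algorithm. Let $\beta$ be the first positive term of the sequence $(\rho_t)$, with $\beta=1$ if there is none. The unit-norm initialization of~\cite{sullins2026} has $\beta=1$. The learner's regret, squared path length, and utility variation are
\[
\Reg(T)=\max_{p\in\Delta_k}\sum_{t=1}^T\ip{u_t}{p-x_t},
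\quad
P(T)=\sum_{t=2}^T\norm{x_t-x_{t-1}}^2,
\quad
V(T)=\sum_{t=1}^T\norm{u_t-u_{t-1}}^2.
\]

In a zero-sum matrix game, player $X$ chooses $x\in\Delta_{k^X}$ to maximize $U(x,y)=x^\top Ay$, and player $Y$ chooses $y\in\Delta_{k^Y}$ to minimize it. The duality gap
\[
\Gap(x,y)=\max_{\hat x}U(\hat x,y)-\min_{\hat y}U(x,\hat y)\ge0
\]
vanishes exactly on the Nash set $\mathcal Z^\star$. Along any sequence of profiles $(x_t,y_t)$, the players' external regrets are
\[
\Reg_X(T)=\max_{\hat x}\sum_{t=1}^T\bigl[U(\hat x,y_t)-U(x_t,y_t)\bigr],
\quad
\Reg_Y(T)=\max_{\hat y}\sum_{t=1}^T\bigl[U(x_t,y_t)-U(x_t,\hat y)\bigr].
\]
By bilinearity, the uniform averages $\bar x_T,\bar y_T$ satisfy
\begin{equation}
\Reg_X(T)+\Reg_Y(T)=T\Gap(\bar x_T,\bar y_T)\ge0.
\label{eq:zerosum}
\end{equation}
In \emph{simultaneous} IR-PRM+, the two players are learners with utilities $Ay_t$ and $-A^\top x_t$. Alternating updates are defined in Section~\ref{sec:alt}.

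\paragraph{Asymptotic notation.}
As in~\cite{sullins2026}, the constant in $\mathcal O_T(\cdot)$ may depend on the game and the initialization, but not on $T$. The dynamics are deterministic, so each learner's $\beta$ is such a constant.

\section{Starting from the IR-PRM+ Update}
We first record what the definition gives directly. Set $\delta_t:=\ip{m_t}{x_t}-\gamma_t$. Rewriting~\eqref{eq:play}, and then adding $g_t$ to both sides, we get
\begin{align}
m_t-\ip{m_t}{x_t}\1&=r_t-\tilde r_t-\delta_t\1,
\label{eq:m}\\
u_t-\ip{u_t}{x_t}\1&=r_t+g_t-\tilde r_t-\delta_t\1.
\label{eq:u}
\end{align}

\begin{lemma}[Basic properties]
\label{lem:basic}
For any utility sequence and every $t\ge1$,
\begin{equation}
\ip{\tilde r_t}{x_t}=\rho_t\norm{x_t}-\delta_t,
\qquad
\ip{\tilde r_{t+1}}{x_t}\ge\rho_t\norm{x_t}.
\label{eq:pair}
\end{equation}
In particular, $\delta_t\ge0$ and $\rho_{t+1}\ge\rho_t$. Moreover, for every $T\ge1$,
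\begin{align}
\Reg(T)&\le\rho_{T+1}-\sum_{t=1}^T\delta_t,
\label{eq:regret}\\
\rho_{T+1}^2&\le\beta^2+4kV(T).
\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
The strategy $x_t$ vanishes wherever $r_t$ is negative, so $\ip{r_t}{x_t}=\ip{\pos{r_t}}{x_t}=\rho_t\norm{x_t}$. Taking the inner product of~\eqref{eq:m} with $x_t$ gives the equality in~\eqref{eq:pair}. The inequality holds because $\tilde r_{t+1}\ge r_t+g_t$ and $\ip{g_t}{x_t}=0$. Cauchy--Schwarz applied to~\eqref{eq:pair} gives $\delta_t\ge0$ and $\rho_{t+1}\ge\rho_t$.

The right side of~\eqref{eq:u} is at most $\tilde r_{t+1}-\tilde r_t-\delta_t\1$. Sum over $t$, use $\tilde r_1\ge0$, and take the largest coordinate to obtain~\eqref{eq:regret}.

Finally, $0\le\tilde r_{t+1}\le\pos{\pos{r_t}+g_t}$ and $g_t\perp\pos{r_t}$, so $\rho_{t+1}^2\le\rho_t^2+\norm{g_t}^2$. When $\rho_t>0$,
\begin{equation}
\norm{g_t}\le(1+\sqrt k)\norm{u_t-m_t}\le2\sqrt k\,\norm{u_t-u_{t-1}}.
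\label{eq:g}
\end{equation}
Summing from the first round with $\rho_t>0$ gives~\eqref{eq:norm}, which is trivial if $\rho_{T+1}=0$.
\end{proof}

\section{Single-Learner Movement Bound}
Distinct points of the simplex are never parallel, so the triangle inequality is strict for them. Lagrange's identity says by how much.

\begin{lemma}[Strong convexity of the norm]
\label{lem:convex}
For all $x,x'\in\Delta_k$,
\[
\norm x+\norm{x'}-\norm{x+x'}\ge\frac{\norm{x-x'}^2}{8k}.
\]
\end{lemma}

\begin{proof}
Let $a=\norm x\norm{x'}$ and $b=\ip x{x'}$, so that $0\le b\le a\le1$. The left side equals
\[
\frac{2(a-b)}{\norm x+\norm{x'}+\norm{x+x'}}
\ge\frac{a-b}{2}
\ge\frac{a^2-b^2}{4}
=\frac18\sum_{i=1}^k\sum_{j=1}^k(x_ix'_j-x_jx'_i)^2.
\]
Since $\sum_j(x_ix'_j-x_jx'_i)=x_i-x'_i$, the inner sum is at least $(x_i-x'_i)^2/k$.
\end{proof}

\begin{lemma}[Movement bound]
\label{lem:move}
For any utility sequence and every $T\ge1$,
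\begin{equation}
\Reg(T)\le2\rho_{T+1}-\frac{\beta}{8k}P(T).
\label{eq:rvu}
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge2$, Cauchy--Schwarz and~\eqref{eq:pair} give
\[
\rho_t\norm{x_t+x_{t-1}}
\ge\ip{\tilde r_t}{x_t+x_{t-1}}
\ge\rho_t\norm{x_t}-\delta_t+\rho_{t-1}\norm{x_{t-1}}.
\]
As $(\rho_t-\rho_{t-1})\norm{x_{t-1}}\le\rho_t-\rho_{t-1}$, this proves~\eqref{eq:key}. By monotonicity, either $\rho_t\ge\beta$ or $x_t=x_{t-1}=x^o$. Hence~\eqref{eq:key} and Lemma~\ref{lem:convex} yield
\[
\frac{\beta}{8k}\norm{x_t-x_{t-1}}^2\le\delta_t+\rho_t-\rho_{t-1}.
\]
Summing gives $\frac\beta{8k}P(T)\le\sum_{t=1}^T\delta_t+\rho_{T+1}$. Now add~\eqref{eq:regret}.
\end{proof}

\section{Two-Player Analysis}
By~\eqref{eq:norm} and~\eqref{eq:rvu}, utility variation enters the regret under a square root, while path length is subtracted linearly. In self-play the path length bounds the variation, so both must stay bounded. We state this for $N$ learners, so that later sections can reuse it. Index their quantities by $i$ and put
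\[
S_T=\sum_{i=1}^N\rho_{i,T+1},
\qquad
P_T=\sum_{i=1}^NP_i(T),
\qquad
V_T=\sum_{i=1}^NV_i(T).
\]

\begin{lemma}[Boundedness in self-play]
\label{lem:close}
Suppose there are weights $w_i>0$ and a constant $C\ge0$ such that, for all $T$,
\[
\textup{(a)}\quad V_T\le C(1+P_T),
\qquad\qquad
\textup{(b)}\quad \sum_{i=1}^Nw_i\Reg_i(T)\ge-CS_T.
\]
Then $P_T$, $V_T$, $S_T$, and every $|\Reg_i(T)|$ are $\mathcal O_T(1)$.
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:rvu} by $w_i$, sum over $i$, and use (b) to get $P_T=\mathcal O_T(S_T)$. By~\eqref{eq:norm} and (a), $S_T=\mathcal O_T(\sqrt{1+P_T})$. Therefore $P_T$ is bounded, and so are $V_T$ and $S_T$. Each regret is at most $S_T$ by~\eqref{eq:regret}, and (b) then bounds each one from below.
\end{proof}

\begin{theorem}[Constant regret]
\label{thm:main}
Run simultaneous IR-PRM+ on any zero-sum matrix game, from any nonnegative initial regret vectors. Then $\Reg_X(T)$ and $\Reg_Y(T)$ are $\mathcal O_T(1)$, and
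\[
\Gap(\bar x_T,\bar y_T)=\mathcal O_T(T^{-1}).
\]
\end{theorem}

\begin{proof}
We have $V_X(T)\le\norm A^2(1+P_Y(T))$, and likewise with the players exchanged. This gives (a). Identity~\eqref{eq:zerosum} gives (b) with unit weights. Lemma~\ref{lem:close} bounds the regrets, and~\eqref{eq:zerosum} then bounds the gap.
\end{proof}

\begin{remark}[Explicit constant]
With unit-norm initialization, \eqref{eq:zerosum} and~\eqref{eq:rvu} give $k^YP_X(T)+k^XP_Y(T)\le16k^Xk^YS_T$. By~\eqref{eq:norm},
\[
\tfrac12S_T^2\le2+4\norm A^2\bigl(k^X+k^Y+16k^Xk^YS_T\bigr).
\]
Since $S_T\ge2$, it follows that $T\Gap(\bar x_T,\bar y_T)\le S_T\le2+136\,k^Xk^Y\norm A^2$. The last term has the same order as the threshold used in~\cite{sullins2026}.
\end{remark}

For the current profile we use a learner's best-response residual,
\[
R_t:=\max_{p\in\Delta_k}\ip{u_t}{p-x_t}\ge0,
\]
which is the largest coordinate of~\eqref{eq:u}.

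\begin{lemma}[Square-summable residuals]
\label{lem:residual}
If $V(T)$ and $|\Reg(T)|$ are bounded, then $\sum_tR_t^2<\infty$.
\end{lemma}

\begin{proof}
The norms $\rho_t$ are bounded by~\eqref{eq:norm}, so $\sum_t\delta_t<\infty$ by~\eqref{eq:regret}. From~\eqref{eq:play} and~\eqref{eq:pair},
\[
\norm{\pos{r_t}-\tilde r_t}^2
=2\rho_t^2-\frac{2\rho_t\ip{\tilde r_t}{x_t}}{\norm{x_t}}
=\frac{2\rho_t\delta_t}{\norm{x_t}}
\le2\sqrt k\,\rho_t\delta_t,
\]
which is summable. By~\eqref{eq:u}, $R_t\le\norm{\pos{r_t}-\tilde r_t}+\norm{g_t}$. Together with~\eqref{eq:g}, this settles the rounds with $\rho_t>0$. Equation~\eqref{eq:u} also gives $R_t\le\rho_{t+1}$, so at most one round with $\rho_t=0$ has $R_t\ne0$.
\end{proof}

\begin{theorem}[Current-profile convergence]
\label{thm:current}
Under the hypotheses of Theorem~\ref{thm:main}, $\sum_t\Gap(x_t,y_t)^2<\infty$. Hence $\Gap(x_t,y_t)\to0$, the distance from $(x_t,y_t)$ to $\mathcal Z^\star$ tends to zero, and
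\[
\min_{1\le t\le T}\Gap(x_t,y_t)=\mathcal O_T(T^{-1/2}).
\]
\end{theorem}

\begin{proof}
The gap equals $R_{X,t}+R_{Y,t}$, which is square summable by Lemmas~\ref{lem:close} and~\ref{lem:residual}. So it tends to zero, and $T\min_{t\le T}\Gap(x_t,y_t)^2$ is bounded. By continuity of the gap, every limit point of $(x_t,y_t)$ lies in $\mathcal Z^\star$. Compactness gives the claim about distance.
\end{proof}

\section{Simultaneous IR-PCFR+ in Extensive-Form Games}
The extension to CFR only requires checking (a) and (b) again.

\subsection{Sequence form and counterfactual utilities}
Fix a finite two-player zero-sum game with perfect recall, with information sets $\mathcal I_X$ and $\mathcal I_Y$. We use the sequence form~\cite{vonstengel1996}. For $I\in\mathcal I_X$, let $p_I$ be the sequence of $X$'s actions leading to $I$, and let $Ia$ be its extension by action $a$. A behavioral strategy $x=(x_I)_I$ induces the realization plan
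\[
q^x[\varnothing]=1,
\qquad
q^x[Ia]=q^x[p_I]\,x_I[a].
\]
Its entries lie in $[0,1]$, and every realization plan arises in this way. The same notation applies to $Y$.

The payoff is $U(x,y)=(q^x)^\top A_{\rm seq}\,q^y$ for a matrix $A_{\rm seq}$. The sequence-form gap and regrets are defined from $U$ as in Section~\ref{sec:setup}. Averages, the Nash set, and distances are all taken \emph{in the space of realization plans}. There $U$ is bilinear, so~\eqref{eq:zerosum} still holds. A profile $(x,y)$ has \emph{full reach} if $q^x[p_I]>0$ and $q^y[p_J]>0$ for all $I\in\mathcal I_X$ and $J\in\mathcal I_Y$.

The counterfactual utility at $I\in\mathcal I_X$ is defined recursively by
\begin{equation}
F_I(x,y)[a]=(A_{\rm seq}q^y)[Ia]+\sum_{K\in\mathcal I_X:\,p_K=Ia}\ip{F_K(x,y)}{x_K}.
\label{eq:cf}
\end{equation}
For $J\in\mathcal I_Y$, $F_J$ is defined in the same way from $-A_{\rm seq}^\top q^x$. These maps and $U$ are polynomials in $(x,y)$, so they are Lipschitz on the product of the simplices. We include a proof of the standard identity behind CFR~\cite{zinkevich2007,farina2019}.

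\begin{fact}[CFR decomposition]
\label{fact:cfr}
For all behavioral strategies $x,\hat x,y,\hat y$,
\begin{align*}
U(\hat x,y)-U(x,y)&=\sum_{I\in\mathcal I_X}q^{\hat x}[p_I]\,\ip{F_I(x,y)}{\hat x_I-x_I},\\
U(x,y)-U(x,\hat y)&=\sum_{J\in\mathcal I_Y}q^{\hat y}[p_J]\,\ip{F_J(x,y)}{\hat y_J-y_J}.
\end{align*}
\end{fact}

\begin{proof}
Multiply~\eqref{eq:cf} by $q^{\hat x}[Ia]$ and sum over $I$ and $a$. This gives
\[
\sum_Iq^{\hat x}[p_I]\ip{F_I(x,y)}{\hat x_I}
=U(\hat x,y)+\sum_Kq^{\hat x}[p_K]\ip{F_K(x,y)}{x_K}-c,
\]
where $c=(A_{\rm seq}q^y)[\varnothing]+\sum_{K:\,p_K=\varnothing}\ip{F_K(x,y)}{x_K}$ does not depend on $\hat x$. Taking $\hat x=x$ shows that $c=U(x,y)$. The second identity is symmetric.
\end{proof}

\subsection{Learners on a product of simplices}
Let $\mathcal X=\prod_{i=1}^N\Delta_{k_i}$, and let $F_i:\mathcal X\to\R^{k_i}$ be $L_i$-Lipschitz. The \emph{weighted Minty condition}~\cite{zhang2026} asks for a point $z^\star\in\mathcal X$ and weights $w_i>0$ with
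\begin{equation}
\sum_{i=1}^Nw_i\ip{F_i(z)}{z_i^\star-z_i}\ge0
\qquad\text{for all }z\in\mathcal X.
\label{eq:minty}
\end{equation}

\begin{theorem}[Constant regret under weighted Minty]
\label{thm:minty}
Assume~\eqref{eq:minty}, and let each learner $i$ play $z_{i,t}$ and observe $F_i(z_t)$. Then all regret-vector norms and all regrets are $\mathcal O_T(1)$, and $\sum_t(\sum_iR_{i,t})^2<\infty$.
\end{theorem}

\begin{proof}
Condition (a) holds because $V_i(T)\le\norm{F_i(z_1)}^2+L_i^2P_T$. Using the comparators $z_i^\star$ and summing~\eqref{eq:minty} over $z_1,\dots,z_T$ gives $\sum_iw_i\Reg_i(T)\ge0$, hence (b). Apply Lemmas~\ref{lem:close} and~\ref{lem:residual}.
\end{proof}

\subsection{Simultaneous IR-PCFR+}
IR-PCFR+ places one learner at each information set. Under simultaneous updates, every learner observes its counterfactual utility at $(x_t,y_t)$.

\begin{theorem}[Simultaneous IR-PCFR+]
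\label{thm:cfr}
If the game has a full-reach Nash equilibrium, then all conclusions of Theorems~\ref{thm:main} and~\ref{thm:current} hold in sequence form for simultaneous IR-PCFR+, from any nonnegative initial regret vectors.
\end{theorem}

\begin{proof}
Let $(x^\star,y^\star)$ be such an equilibrium, and take the positive weights
\begin{equation}
w_I=q^{x^\star}[p_I],
\qquad
w_J=q^{y^\star}[p_J].
\label{eq:weights}
\end{equation}
By Fact~\ref{fact:cfr}, the sum in~\eqref{eq:minty} equals $U(x^\star,y)-U(x,y^\star)\ge0$, so Theorem~\ref{thm:minty} applies. For arbitrary comparators, the weights in Fact~\ref{fact:cfr} lie in $[0,1]$. Since $\Reg_i(T)\le\rho_{i,T+1}$, we obtain
\[
\Reg_X(T)\le S_T,
\qquad
\Reg_Y(T)\le S_T,
\qquad
\Gap(x_t,y_t)\le\sum_iR_{i,t}.
\]
With~\eqref{eq:zerosum}, this gives bounded regrets, the average rate, and square-summable gaps. The remaining claims follow as in Theorem~\ref{thm:current}.
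\end{proof}

\section{Alternating Updates}
\label{sec:alt}
We treat both kinds of game at once. A matrix game is the case of one information set per player, with $F_I=Ay$ and $F_J=-A^\top x$. It has an equilibrium by the minimax theorem, and every profile has full reach because both parent sequences are empty.

The alternating schedule of~\cite{sullins2026} produces strategies in the order $y_0,x_1,y_1,x_2,\dots$. Each learner runs the algorithm of Section~\ref{sec:setup} unchanged. In its own round $t\ge1$,
\begin{itemize}
\item the learner at $J\in\mathcal I_Y$ plays $y_{J,t-1}$ and observes $F_J(x_t,y_{t-1})$;
\item the learner at $I\in\mathcal I_X$ plays $x_{I,t}$ and observes $F_I(x_t,y_t)$.
\end{itemize}
The quantities $\Reg_i$, $P_i$, $V_i$, $\rho_{i,t}$, and $R_{i,t}$ refer to these local rounds. The players' regrets $\Reg_X$ and $\Reg_Y$ are still measured along $(x_t,y_t)$. The next lemma limits what $Y$ can lose by moving from $y_{t-1}$ to $y_t$.

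\begin{lemma}[One-step loss]
\label{lem:step}
Every learner satisfies $\ip{u_t}{x_t-x_{t+1}}\le\rho_{t+1}-\rho_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
If $\rho_{t+1}=0$, both sides vanish. Otherwise $m_{t+1}=u_t$. Take the inner product of~\eqref{eq:m} at time $t+1$ with $x_t$, and use $\delta_{t+1}\ge0$, Cauchy--Schwarz, and~\eqref{eq:pair}:
\[
\ip{u_t}{x_t-x_{t+1}}
\le\ip{\pos{r_{t+1}}}{x_t}-\ip{\tilde r_{t+1}}{x_t}
\le(\rho_{t+1}-\rho_t)\norm{x_t}
\le\rho_{t+1}-\rho_t.
\qedhere
\]
\end{proof}

\begin{theorem}[Alternating IR-PRM+ and IR-PCFR+]
\label{thm:alt}
From any nonnegative initial regret vectors, all conclusions of Theorems~\ref{thm:main} and~\ref{thm:current} hold for alternating IR-PRM+ in every zero-sum matrix game. They hold in sequence form for alternating IR-PCFR+ whenever the game has a full-reach Nash equilibrium.
\end{theorem}

\begin{proof}
Here $P_T=\sum_{t=2}^T\norm{x_t-x_{t-1}}^2+\sum_{t=1}^{T-1}\norm{y_t-y_{t-1}}^2$. Lipschitzness gives
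\[
V_T=\mathcal O_T\bigl(1+P_T+\norm{y_T-y_{T-1}}^2\bigr).
\]
The last term is at most $2|\mathcal I_Y|$, so (a) holds.

For (b), let $D_T=\sum_{t=1}^T[U(x_t,y_{t-1})-U(x_t,y_t)]$. Fact~\ref{fact:cfr} and Lemma~\ref{lem:step} give
\[
D_T=\sum_{t=1}^T\sum_Jq^{y_t}[p_J]\,\ip{F_J(x_t,y_{t-1})}{y_{J,t}-y_{J,t-1}}
\ge-\sum_{t=1}^T\sum_J(\rho_{J,t+1}-\rho_{J,t})
\ge-S_T.
\]
Take the weights~\eqref{eq:weights} and the comparators $x^\star,y^\star$. By Fact~\ref{fact:cfr} and $U(x^\star,y_t)\ge U(x_t,y^\star)$,
\[
\sum_iw_i\Reg_i(T)
\ge\sum_{t=1}^T\bigl[U(x^\star,y_t)-U(x_t,y_t)+U(x_t,y_{t-1})-U(x_t,y^\star)\bigr]
\ge D_T\ge-S_T.
\]
Lemmas~\ref{lem:close} and~\ref{lem:residual} now show that $S_T$ and $P_T$ are bounded and that every residual sequence is square summable.

Finally, apply Fact~\ref{fact:cfr} with arbitrary comparators, at $(x_t,y_t)$ for $X$ and at $(x_t,y_{t-1})$ for $Y$. This yields
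\begin{gather*}
\Reg_X(T)\le S_T,
\qquad
\Reg_Y(T)\le S_T-D_T\le2S_T,\\
\Gap(x_t,y_t)\le\sum_iR_{i,t}+|U(x_t,y_t)-U(x_t,y_{t-1})|.
\end{gather*}
The last term is square summable because $U$ is Lipschitz and $P_T$ is bounded. We conclude as in Theorem~\ref{thm:cfr}.
\end{proof}

\section{Conclusion and Future Work}
The theorems of Sullins and Kash follow from the elementary properties of the IR-PRM+ update and inequality~\eqref{eq:key}, which bounds the movement between played strategies in one step. The game and the schedule enter the boundedness argument only through conditions (a) and (b). Full reach is used only to make the weights~\eqref{eq:weights} positive. Without it, the argument gives no control of the path length at information sets of weight zero, so it does not decide whether that assumption can be removed.

\begin{thebibliography}{99}

\bibitem{anagnostides2022}
I.~Anagnostides, I.~Panageas, G.~Farina, and T.~Sandholm.
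On last-iterate convergence beyond zero-sum games.
In \emph{ICML}, 2022.

\bibitem{burch2019}
N.~Burch, M.~Morav\v{c}\'{\i}k, and M.~Schmid.
Revisiting CFR+ and alternating updates.
\emph{Journal of Artificial Intelligence Research}, 64:429--443, 2019.

\bibitem{farina2023}
G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W.~Lee, and H.~Luo.
Regret matching$^+$: (In)stability and fast convergence in games.
In \emph{NeurIPS}, 2023.

\bibitem{farina2019}
G.~Farina, C.~Kroer, and T.~Sandholm.
Regret circuits: Composability of regret minimizers.
In \emph{ICML}, 2019.

\bibitem{farina2021}
G.~Farina, C.~Kroer, and T.~Sandholm.
Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent.
In \emph{AAAI}, 2021.

\bibitem{hart2000}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

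\bibitem{hsieh2021}
Y.-G.~Hsieh, K.~Antonakopoulos, and P.~Mertikopoulos.
Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium.
In \emph{COLT}, 2021.

\bibitem{li2026single}
B.~Li and L.~Huang.
Linear last-iterate convergence of single-call scale-invariant regret matching.
arXiv:2611.36410, 2026.

\bibitem{li2026why}
B.~Li and L.~Huang.
Why last-iterate scale-invariant regret matching converges linearly?
arXiv:2609.38162, 2026.

\bibitem{nguyen2026}
A.~D.~Nguyen, I.~Anagnostides, B.~H.~Zhang, and T.~Sandholm.
On the convergence of alternating regret matching algorithms.
arXiv:2611.02521, 2026.

\bibitem{rakhlin2013}
A.~Rakhlin and K.~Sridharan.
Optimization, learning, and games with predictable sequences.
In \emph{NeurIPS}, 2013.

\bibitem{sullins2026}
M.~Sullins and I.~A.~Kash.
IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence.
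arXiv:2610.19016, 2026.

\bibitem{syrgkanis2015}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E.~Schapire.
Fast convergence of regularized learning in games.
In \emph{NeurIPS}, 2015.

\bibitem{tammelin2015}
O.~Tammelin, N.~Burch, M.~Johanson, and M.~Bowling.
Solving heads-up limit Texas hold'em.
In \emph{IJCAI}, 2015.

\bibitem{vonstengel1996}
B.~von Stengel.
Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14(2):220--246, 1996.

\bibitem{zhang2026}
B.~H.~Zhang, I.~Anagnostides, and T.~Sandholm.
Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games.
In \emph{ACM EC}, 2026. arXiv:2510.04407.

\bibitem{zinkevich2007}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
Regret minimization in games with incomplete information.
In \emph{NeurIPS}, 2007.

\end{thebibliography}

\end{document}
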